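\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Bx}{\mathbf{x}}
\newcommand{\By}{\mathbf{y}}
\newcommand{\Bz}{\mathbf{z}}
\newcommand{\Bq}{\mathbf{q}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\col}{\operatorname{col}}

\title{A characterization of quadratic Markov bases for\\
subtable sum problems of incomplete tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional tests for a model of a two-way contingency table are
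especially easy to carry out when the square-free moves of degree $2$
form a Markov basis. For models with one subtable effect, Aoki and Hibi
(2017, {\it J. Algebr. Stat.}) proved that they do if the table is a
ladder determinantal table and the subtable is a poset ideal. We give a
necessary and sufficient condition for every pattern of structural zeros
and every subtable, and more generally for any one integer-valued
covariate. The condition is stated in terms of the bipartite graph of
the table and an infinite cyclic cover of it. It is also equivalent to
the existence of a quadratic Gr\"obner basis and to the Koszul property
of the toric ring. For ladder determinantal tables it can be checked on
four rows and four columns at a time, and this size is best possible.
Several examples are worked out.
\end{abstract}

\section{Introduction}
A conditional goodness-of-fit test compares an observed contingency table
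with the other tables having the same sufficient statistic. Diaconis and
Sturmfels (\cite{DS}) showed how to sample these tables by a Markov chain
whose steps are taken from a {\it Markov basis}, and they identified
Markov bases with binomial generating sets of toric ideals. The book
\cite{AHT} surveys the subject. For two-way tables the simplest steps are
the {\it basic moves}, which change four cells by $\pm1$, and one would
like to know for which models nothing else is needed.

The answer is known when the independence model is modified in one of two
ways. Suppose first that the table has {\it structural zeros}. Ohsugi and
Hibi (\cite{OH-bip}) proved that quadratic generation, the Koszul property
and the existence of a quadratic Gr\"obner basis are all equivalent to the
graph of the table being chordal bipartite. The minimal Markov basis for
an arbitrary pattern of zeros is described in \cite{AT}. Suppose next that
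the table is complete and that the {\it sum over a subtable} is fixed.
Hara, Takemura and Yoshida (\cite{HTY}) proved that basic moves suffice
exactly when the subtable is triangular or $2\times2$ block diagonal, and
quadratic Gr\"obner bases for these cases are given in \cite{OH-sub}.
Ogawa and Takemura (\cite{OT}) obtained quadratic Gr\"obner bases for
complete tables with several nested rectangular subtables.

Aoki and Hibi (\cite{AH}) made the two modifications simultaneously.
Motivated by the change-point model of \cite{Hirotsu}, they showed that
the basic moves give a Gr\"obner basis, and hence the unique minimal
Markov basis, if the cells form a ladder and the subtable is a poset ideal
of it. This is a sufficient condition, and it restricts both the zeros and
the subtable.

We remove both restrictions and obtain a condition that is necessary as
well as sufficient. The subtable defines a weight on the edges of the
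bipartite graph $G$ of the table, and this weight defines an infinite
cyclic cover $\Gt$. We prove that the basic moves form a Markov basis if
and only if $\Gt$ is chordal bipartite and, for any two cycles of $G$ of
nonzero weight, some row of the first is adjacent to some column of the
second. Whenever they form a Markov basis, they also give a Gr\"obner
basis. The last implication fails for toric ideals in general, and already
for edge rings of nonbipartite graphs (\cite{OH-quad}). The proofs allow
arbitrary integer weights.

Section 2 introduces the model and the covering graph. Section 3 states
the characterization and deduces a local test for ladder determinantal
tables. In Section 4 we recover the class of \cite{AH}, give a new class,
and show that our conditions cannot be weakened. Section 5 contains some
closing remarks. The main theorem is proved in the Appendix.

\section{Preliminaries}
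\subsection{Markov bases for incomplete tables with one covariate}
Let $\NN=\{0,1,2,\ldots\}$. Consider an $I\times J$ table in which the
cells outside $S\subset\{1,\ldots,I\}\times\{1,\ldots,J\}$ are structural
zeros. Rows and columns containing no cell of $S$ play no role and may be
discarded. Fix a {\it weight} $w=(w_{ij})\in\ZZ^S$. We study the model
\begin{equation}\label{eq:model}
 \log p_{ij}=\alpha_i+\beta_j+\gamma w_{ij},\qquad (i,j)\in S.
\end{equation}
The subtable sum problem for $B\subset S$ is the case where $w$ is the
indicator function ${\bf 1}_B$.

The sufficient statistic of a table $\Bx\in\NN^S$ consists of its
{\it margins}, that is, its row and column sums, together with
$w\cdot\Bx=\sum w_{ij}x_{ij}$. The tables with a given sufficient
statistic form a {\it fiber}. A {\it move} is an array $\Bz\in\ZZ^S$ with
zero margins and $w\cdot\Bz=0$. Its positive and negative parts $\Bz^+$
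and $\Bz^-$ lie in the same fiber.

\begin{Definition}[\cite{DS}]
A finite set $\Bc$ of moves is a {\it Markov basis} if any two tables of a
fiber are joined by a sequence of tables of that fiber whose consecutive
differences lie in $\pm\Bc$.
\end{Definition}

Suppose that $i_1<i_2$, $j_1<j_2$ and that the four cells $(i_a,j_b)$ lie
in $S$. Let $\Bz(i_1,i_2;j_1,j_2)$ be the array with entries $1$ at
$(i_1,j_1),(i_2,j_2)$, entries $-1$ at $(i_1,j_2),(i_2,j_1)$, and $0$
elsewhere. We call it a {\it basic move} if it is a move, that is, if
\[
 w_{i_1j_1}+w_{i_2j_2}=w_{i_1j_2}+w_{i_2j_1}.
\]
We write $\Bc^*$ for the set of basic moves.

A {\it restriction} of $(S,w)$ is obtained by keeping some of the rows and
some of the columns. Each of its fibers is also a fiber of $(S,w)$, with
zero margins in the deleted rows and columns. Hence, if the basic moves
form a Markov basis for $(S,w)$, the same holds for every restriction.

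\subsection{The graph of a table and its cover}
Let $G$ be the bipartite graph whose vertices are the rows and columns and
whose edges are the cells of $S$. Restrictions correspond to induced
subgraphs. In any bipartite graph we call the two types of vertices rows
and columns. A {\it square} is a cycle of length $4$, and a {\it hole} is
an induced cycle of length at least $6$. A bipartite graph without holes
is {\it chordal bipartite}.

For a walk $W$ in $G$, define $\Bz_W\in\ZZ^S$ as follows. Its $(i,j)$ entry
is the number of steps from row $i$ to column $j$, minus the number of
steps in the opposite direction. Put $w(W)=w\cdot\Bz_W$. A closed walk is
{\it balanced} if $w(W)=0$, and {\it unbalanced} otherwise. This does not
depend on its direction. Up to sign, the basic moves are the arrays
$\Bz_Q$ of the balanced squares $Q$.

The following is the derived graph of a voltage graph in the sense of
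\cite{GT}.

\begin{Definition}
The {\it cover} $\Gt$ has a vertex $(v,h)$ for each vertex $v$ of $G$ and
each $h\in\ZZ$. We say that it lies {\it over} $v$ at {\it height} $h$.
For each $(i,j)\in S$ and $h\in\ZZ$, the row $(i,h)$ is joined to the
column $(j,h+w_{ij})$. We write $\tau$ for the automorphism
$(v,h)\mapsto(v,h+1)$.
\end{Definition}

A walk $W$ starting at $v$ has a unique lift starting at $(v,h)$, and the
lift ends at height $h+w(W)$. So a closed walk lifts to a closed walk
exactly when it is balanced. The neighbors of $(v,h)$ correspond
bijectively to those of $v$, and therefore
\begin{equation}\label{eq:inj}
 \begin{array}{c}
 \mbox{distinct vertices of $\Gt$ with a common neighbor}\\
 \mbox{lie over distinct vertices of $G$.}
 \end{array}
\end{equation}
In particular, the squares of $\Gt$ are the lifts of the balanced squares
of $G$.

\begin{Definition}
The set $S$ is a {\it ladder} if
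$S=\{(i,j):\ell_i\le j\le u_i\}$, where $\ell_i\le u_i$ and both $\ell_i$
and $u_i$ are nondecreasing in $i$.
\end{Definition}

The ladder determinantal tables of \cite{AH} are the tables on ladders for
which $G$ is connected.

\begin{Remark}\label{rem:interval}
If the columns of a bipartite graph are linearly ordered and the neighbors
of each row form an interval, then the graph has no hole. Indeed, let $j$
be the least column of a hole. Its two neighboring rows on the hole lead
to columns $j'<j''$, and the row between $j$ and $j''$ is also adjacent to
$j'$, which is a contradiction. In particular, the graph of a ladder is
chordal bipartite.
\end{Remark}

\section{Quadratic Markov bases for subtable sum problems of incomplete
tables}
Let $K$ be a field, and define a homomorphism
\[
 K[X_{ij}:(i,j)\in S]\longrightarrow
 K[s_1,\ldots,s_I,t_1,\ldots,t_J,\theta^{\pm1}],\qquad
 X_{ij}\longmapsto s_it_j\theta^{w_{ij}}.
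\]
Its kernel is the {\it toric ideal} $I_{S,w}$, and its image is the
{\it toric ring} $K[S,w]$. Both are graded by $\deg X_{ij}=1$. By
\cite{DS}, a finite set of moves is a Markov basis if and only if the
corresponding binomials $X^{\Bz^+}-X^{\Bz^-}$ generate $I_{S,w}$. Let $\Gc$
be the set of binomials of the basic moves. A fiber of sample size $2$ has
at most two elements, and if it has two, they differ by a basic move. Thus
$\Gc$ is a basis of the degree $2$ part of $I_{S,w}$.

We consider three conditions on $(S,w)$, concerning holes, links between
cycles, and rank.
\begin{itemize}
\item[(H)] The cover $\Gt$ has no hole.
\item[(L)] For every ordered pair $(C,D)$ of unbalanced cycles of $G$,
some row of $C$ is adjacent in $G$ to some column of $D$.
\item[(R)] In every restriction whose graph is connected, each move is a
rational linear combination of the basic moves of that restriction.
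\end{itemize}
The requirement in (L) holds automatically if $C$ and $D$ share a vertex.

\begin{Example}
If $w=0$, then $\Gt$ is a disjoint union of copies of $G$, and (L) is
vacuous. So (H) and (L) reduce to the criterion of \cite{OH-bip}. If the
table is complete, then (L) holds for every $w$, and only (H) remains.
\end{Example}

\begin{Theorem}\label{thm:main}
For every set of cells $S$ and every $w\in\ZZ^S$, the following are
equivalent.
\begin{enumerate}
\item[{\rm(i)}] $I_{S,w}$ is generated by a (possibly empty) set of
quadratic binomials.
\item[{\rm(ii)}] $K[S,w]$ is Koszul.
\item[{\rm(iii)}] Up to signs, $\Gc$ is the reduced Gr\"obner basis of
$I_{S,w}$ for some monomial order.
\item[{\rm(iv)}] Conditions {\rm(H)} and {\rm(L)} hold.
\item[{\rm(v)}] Conditions {\rm(R)} and {\rm(L)} hold.
\end{enumerate}
When they hold, $K[S,w]$ is normal and Cohen--Macaulay.
\end{Theorem}

We postpone the proof to the Appendix and turn to the consequences for
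Markov bases.

\begin{Theorem}\label{thm:markov}
The set $\Bc^*$ is a Markov basis for the model {\rm(\ref{eq:model})} if
and only if {\rm(H)} and {\rm(L)} hold. In that case it is the unique
minimal Markov basis, up to signs.
\end{Theorem}

\begin{proof}
The first assertion is the equivalence of (i) and (iv) in Theorem
\ref{thm:main}. For a basic move $\Bz$, the set $\{\Bz^+,\Bz^-\}$ is a
whole fiber, so every Markov basis contains $\Bz$ or $-\Bz$. This gives
the second assertion.
\end{proof}

For general $S$, restrictions of bounded size cannot decide the question,
as one sees by taking $G$ to be a long cycle and $w=0$. For ladders they
can, whatever the weight.

\begin{Theorem}\label{thm:local}
Suppose that $S$ is a ladder or, more generally, that $G$ is chordal
bipartite. For every $w\in\ZZ^S$, the following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $\Bc^*$ is a Markov basis.
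\item[{\rm(b)}] The basic moves form a Markov basis in every restriction
with at most $4$ rows and at most $4$ columns.
\item[{\rm(c)}] For every ordered pair $(Q,Q')$ of unbalanced squares,
some row of $Q$ is adjacent to some column of $Q'$, and
$w(Q')\Bz_Q-w(Q)\Bz_{Q'}$ is a rational linear combination of basic moves
of the restriction to the rows and columns of $Q\cup Q'$.
\end{enumerate}
In particular, the conditions of Theorem \ref{thm:main} can be tested for
such tables with $O(I^4J^4)$ arithmetic operations.
\end{Theorem}

\begin{proof}
We saw in Section 2.1 that (a) implies (b). Assume (b), and consider the
restriction to $Q\cup Q'$. It satisfies (L) by Theorem \ref{thm:markov},
and its Markov basis spans all its moves. This gives (c).

Assume (c). By repeatedly splitting a cycle $C$ along chords, we write
$\Bz_C$ as a sum of arrays $\Bz_Q$, where each $Q$ is a square with
vertices on $C$. If $C$ is unbalanced, so is one of these squares. Hence
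(L) holds. Now fix a restriction, and compute modulo the rational span of
its basic moves. By (c), the arrays $\Bz_Q/w(Q)$ of its unbalanced squares
all have the same class $e$; put $e=0$ if there is no such square. Then
$\Bz\equiv(w\cdot\Bz)e$ for the array of every square. By linearity this
holds for every cycle, and so for every array with zero margins. Thus (R)
holds, and Theorem \ref{thm:main} gives (a).

Finally, (c) consists of $O(I^4J^4)$ linear algebra problems of bounded
size.
\end{proof}

\section{Examples}
Throughout this section $w={\bf 1}_B$ for a subtable $B\subset S$.

\begin{Example}[Poset ideals of ladders]
Let $S$ be a ladder, ordered componentwise, and let $B$ be a poset ideal
of $S$. This is the setting of \cite{AH}. We verify Theorem
\ref{thm:local}(c). Note that the least cell of an unbalanced square lies
in $B$ and its greatest cell does not. Hence
\begin{equation}\label{eq:order}
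 \begin{array}{c}
 \mbox{the greatest cell of an unbalanced square is never}\\
 \mbox{$\le$ the least cell of another.}
 \end{array}
\end{equation}

Let $Q$ have rows $i_1<i_2$, and let $Q'$ have rows $k_1<k_2$ and columns
$m_1<m_2$. The columns adjacent to a row of $Q$ form the interval
$[\ell_{i_1},u_{i_2}]$. If $m_1>u_{i_2}$, then $k_1>i_2$, and if
$m_2<\ell_{i_1}$, then $k_2<i_1$. Both cases contradict (\ref{eq:order}).
If $m_1<\ell_{i_1}$ and $m_2>u_{i_2}$, then $k_1<i_1$ and $k_1>i_2$, which
is absurd. So the interval contains $m_1$ or $m_2$.

For the second part of (c), pass to the restriction to $Q\cup Q'$, which
is again a ladder with a poset ideal. The rectangle spanned by any square
lies in $S$. So the array of a square is, up to sign, a sum of adjacent
squares $\Bq_{ij}=\Bz(i,i+1;j,j+1)$, and these have weight $0$ or $\pm1$.
It suffices to show that the arrays $(w\cdot\Bq_{ij})\Bq_{ij}$ of the
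unbalanced adjacent squares are congruent modulo basic moves.

Let $\Bq_{ij}$ and $\Bq_{km}$ be unbalanced. By (\ref{eq:order}) we may
assume that $i\le k$ and $m\le j$. Then the rectangle
$[i,k+1]\times[m,j+1]$ lies in $S$, and $B$ meets it in a Young diagram.
Inside the rectangle, the boundary of this diagram turns exactly at the
centers of the unbalanced adjacent squares. The squares $\Bq,\Bq'$ at two
consecutive turns have opposite weights. The adjacent squares centered on
the segment between these turns, including $\Bq$ and $\Bq'$, add up to a
basic move, and all of them except $\Bq$ and $\Bq'$ are basic moves. Thus
$\Bq\equiv-\Bq'$, as required.

This recovers the Markov basis of \cite{AH}, and the fact that it gives a
Gr\"obner basis. Our monomial order need not be the reverse lexicographic
order used there.
\end{Example}

\begin{Example}[Circular tables]
Choose integers $1\le a_i\le J+1$ and $a_i\le b_i<a_i+J$ for each row $i$,
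with no monotonicity assumption. With $j$ ranging over $1,\ldots,J$, put
\[
 B=\{(i,j):j+J\le b_i\},\qquad S=B\cup\{(i,j):a_i\le j\le b_i\}.
\]
Each row is a cyclic interval of columns, and $B$ consists of the parts
that wrap around. Identify the column $(j,h)$ of $\Gt$ with the integer
$j+hJ$. The neighbors of the row $(i,h)$ then form the interval
$[a_i+hJ,b_i+hJ]$, so (H) holds by Remark \ref{rem:interval}. An unbalanced
cycle $C$, repeated indefinitely in both directions, lifts to a walk that
is unbounded above and below. The intervals of the rows of this walk cover
$\ZZ$. So every column of $G$ is adjacent to a row of $C$, and (L) holds.
Hence $\Bc^*$ is the unique minimal Markov basis.

For instance, let $I=J$, $a_i=i+1$ and $b_i=i+J-1$. Then the diagonal
consists of structural zeros and $B$ is the lower triangle. This is the
triangle-parameter model of Goodman (\cite{Goodman}) with the diagonal
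omitted. The quasi-independence model on these cells needs moves of degree
$3$ when $I\ge3$ (\cite{AT}), but with the triangle effect the basic moves
suffice. For $I=4$ the minimal Markov basis is
\[
 \Bz(1,2;3,4),\quad \Bz(2,3;1,4),\quad \Bz(3,4;1,2),\quad \Bz(1,4;2,3).
\]
\end{Example}

\begin{Example}[Sharpness]\label{ex:sharp}
The arrays below show $w$ on two ladders, with $[0]$ marking a structural
zero.
\[
 \begin{array}{|c|c|c|}\hline
 0&0&[0]\\ \hline
 0&1&0\\ \hline
 [0]&0&0\\ \hline
 \end{array}
 \qquad\qquad
 \begin{array}{|c|c|c|c|}\hline
 0&0&[0]&[0]\\ \hline
 0&1&[0]&[0]\\ \hline
 0&0&0&0\\ \hline
 0&1&0&1\\ \hline
 \end{array}
\]
On the left, any two cycles meet, so (L) holds. The hexagon avoiding the
cell $(2,2)$ lifts to a hole, so (H) fails. The toric ideal is generated by
$X_{11}X_{23}X_{32}-X_{12}X_{21}X_{33}$, and the toric ring is normal. Thus
normality cannot be added to the equivalent conditions of Theorem
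\ref{thm:main}, although it can for subtables of complete tables
(\cite{OH-sub}).

On the right, (L) fails for the two diagonal $2\times2$ blocks. To see that
(H) holds, name the four rows at height $h$ in order
$f_{4h+1},f_{4h+3},e_{4h+1},e_{4h+3}$, and the four columns
$e_{4h+2},e_{4h},f_{4h+2},f_{4h}$. Two vertices are adjacent exactly when
their indices differ by $1$ and at least one of them is an $e$. A cycle
with largest index $k$ must contain the path
$e_{k-1},e_k,f_{k-1},e_{k-2}$, whose ends are adjacent, so it is not a
hole. Every proper restriction inherits (H), and it satisfies (L) because
any two of its cycles meet. Therefore the basic moves form a Markov basis
in every proper restriction, but not in the whole table. Neither bound $4$
in Theorem \ref{thm:local}(b) can be lowered.
\end{Example}

\section{Discussion}
Theorem \ref{thm:main} determines all incomplete two-way tables with one
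subtable sum, or one integer covariate, whose fibers are connected by basic
moves. The two conditions have separate roles in the proof. Condition (H)
provides an ordering of the rows and columns of the cover, which takes the
place of the lattice order in \cite{AH}. Condition (L) allows the resulting
optimality property to be transferred from the cover to the table. By
Example \ref{ex:sharp}, neither condition implies the other.

Models with several subtable sums, such as those of \cite{OT}, are outside
the scope of the theorem, and the obvious analogue of (H) is not necessary
for them. For example, take two squares with exactly one common vertex and
fix one cell in each. There is no nonzero move, but the corresponding
$\ZZ^2$-cover is a subdivided plane grid and has holes.

\appendix
\section{Proof of Theorem \ref{thm:main}}
The implications (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) hold for every
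homogeneous toric ideal without linear forms. Under (iii) the initial ideal
is square-free, so $K[S,w]$ is normal (\cite[Proposition 13.15]{St}) and
hence Cohen--Macaulay (\cite{Hochster}). We prove
(i) $\Rightarrow$ (v) $\Rightarrow$ (iv) $\Rightarrow$ (iii).

\subsection{Proof that (i) implies (v)}
Assume (i), so that $\Bc^*$ is a Markov basis. The same is then true in
every restriction, and (R) follows.

Suppose that $C$ and $D$ are unbalanced cycles and that no row of $C$ is
adjacent to a column of $D$. Then $C$ and $D$ have no common vertex. Let
$S_C$ be the set of cells of $S$ whose row and column both lie on $C$, and
define $S_D$ likewise. Consider the move $\Bz=w(D)\Bz_C-w(C)\Bz_D$ and a
table $\Bx$ in the fiber of $\Bz^+$. Its margins vanish outside $C\cup D$,
and the total of the rows of $C$ equals the total of the columns of $C$.
The rows of $C$ can use only columns of $C$, so they exhaust these columns.
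Hence $\Bx$ is supported on $S_C\cup S_D$.

A basic move between two such tables is therefore supported on $S_C$ or on
$S_D$, and it preserves $\sum_{S_C}w_{ij}x_{ij}$. But the values of this
sum at $\Bz^+$ and $\Bz^-$ differ by $w(C)w(D)\ne0$. This contradiction
proves (L).

\subsection{Two lemmas on graphs without holes}
All graphs below are locally finite, and $N(v)$ denotes the set of
neighbors of $v$ in the bipartite graph at hand. The {\it column graph}
$\col(F)$ of a bipartite graph $F$ has the columns as its vertices, two of
them being adjacent when they have a common neighbor in $F$. Adjacency,
paths and connectedness for sets of columns refer to the column graph. The
first lemma collects standard facts.

\begin{Lemma}\label{lem:chordal}
Let $F$ be a bipartite graph without holes.
\begin{enumerate}
\item[{\rm(a)}] Suppose that two nonadjacent vertices of $\col(F)$ are
joined by internally disjoint paths $P$ and $P'$, and that $P$ is induced.
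Then each interior vertex of $P$ has a neighbor in the interior of $P'$.
\item[{\rm(b)}] Let $T$ be a nonempty finite clique of $\col(F)$. Let $D$
be a connected set of columns, disjoint from $T$, in which every vertex of
$T$ has a neighbor. Then some row is adjacent to all columns of $T$ and to
a column of $D$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The graph $\col(F)$ has no induced cycle of length at least $4$,
because choosing a row for each edge of such a cycle would give a hole.
Suppose that an interior vertex $t$ of $P$ violates the assertion. Then $t$
has exactly two neighbors on $P\cup P'$, and they are nonadjacent. A
shortest path between them using only vertices of
$(P\cup P')\setminus\{t\}$ forms, together with $t$, an induced cycle of
length at least $4$. This is a contradiction.

(b) Choose $d\in D$ with as many neighbors in $T$ as possible. Suppose that
$t\in T$ is not adjacent to $d$, and take a shortest path $d,\ldots,d',t$
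in $D\cup\{t\}$. For each neighbor $t'\in T$ of $d$, apply (a) to this path
and the path $d,t',t$. It shows that $d'$ is adjacent to $t'$. So $d'$ has
more neighbors in $T$ than $d$, a contradiction. Hence $T\cup\{d\}$ is a
clique.

It remains to see that each finite clique with at least two elements is
contained in $N(r)$ for some row $r$. A minimal counterexample has three
distinct elements $j_1,j_2,j_3$. For each $k$ there is a row $r_k$ adjacent
to all its elements except $j_k$. Then $j_1,r_3,j_2,r_1,j_3,r_2$ is a hole.
\end{proof}

The second lemma finds a hole that stays close to a single vertex. Such
holes are analogous to the wheels in the theory of locally chordal graphs
(\cite{AKK}).

\begin{Lemma}\label{lem:wheel}
Let $v$ be a row of a bipartite graph $F$ such that $F-v$ has no hole.
Suppose that $F$ has a hole through $v$, and that the two neighbors of $v$
on it are joined by a path of $\col(F-v)$ contained in $N(v)$. Then $F$ has
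a hole $Z$ and a vertex $u\notin Z$ which has a common neighbor with every
vertex of $Z$ of the same type as $u$.
\end{Lemma}

\begin{proof}
Write the given hole as $v,j_0,i_1,j_1,\ldots,i_m,j_m$, where $m\ge2$. Let
$j_0=t_0,t_1,\ldots,t_l=j_m$ be a shortest path of $\col(F-v)$ contained in
$N(v)$.

Suppose that $l=1$, and let $u\ne v$ be a common neighbor of $j_0$ and
$j_m$. It is not on the hole. It is adjacent to every $j_k$, since
otherwise $u$ and the part of the hole between two consecutive neighbors of
$u$ would form a hole of $F-v$. So the given hole and $u$ are as required.

Suppose that $l\ge2$. The set $D=\{j_1,\ldots,j_{m-1}\}$ is connected in
$\col(F-v)$ and disjoint from $N(v)$. The column $t_2$ has a neighbor in
$D$. This is clear if $l=2$, and it follows from Lemma
\ref{lem:chordal}(a) if $l>2$. Let $P$ be a shortest path of $\col(F-v)$
between the nonadjacent columns $t_0$ and $t_2$ with interior in $D$. By
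Lemma \ref{lem:chordal}(a), applied to $P$ and $t_0,t_1,t_2$, every vertex
of $P$ is adjacent to $t_1$. For each edge of $P$, choose a row of $F-v$
adjacent to its two ends. Since $P$ is induced and meets $N(v)$ only in its
ends, these rows, the columns of $P$ and $v$ form a hole $Z$. Take $u=t_1$.
\end{proof}

\subsection{Proof that (v) implies (iv)}
We show that (R) implies (H). Take a counterexample $G$ with as few
vertices as possible. Condition (R) passes to induced subgraphs, so
\begin{equation}\label{eq:all}
 \mbox{every hole of $\Gt$ has a vertex over each vertex of $G$.}
\end{equation}
In particular $G$ is connected. Choose a vertex $v$ such that $G-v$ is
connected. Conditions (R) and (H) are invariant under transposition of the
table, so we may assume that $v$ is a row. Let $\Lambda$ be the graph on
$N(v)$ in which $j$ and $j'$ are adjacent if some balanced square contains
$j,v,j'$.

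\medskip\noindent
{\it Claim. If a cycle of $\Gt$ passes through a vertex $\tilde v$ over
$v$, then the two neighbors of $\tilde v$ on the cycle lie over the same
component of $\Lambda$.}
\medskip

By translation we may assume that $\tilde v=(v,0)$. Suppose that the two
neighbors lie over $j\in M$ and $j'\notin M$, where $M$ is a component of
$\Lambda$. Put $\varphi(\Bz)=\sum_{k\in M}z_{vk}$. This linear form
vanishes on the basic moves, and hence on all moves by (R). So there is
$c\in\QQ$ such that
\begin{equation}\label{eq:phi}
 \varphi(\Bz)=c\,(w\cdot\Bz)\quad\mbox{for all $\Bz$ with zero margins.}
\end{equation}
Since $G-v$ is connected, the path $j,v,j'$ extends to a cycle of $G$, and
$\varphi=\pm1$ on its array. Thus $c\ne0$.

Give the edge of $\Gt$ joining $(v,h)$ to a column over $k$ the label
$ch+{\bf 1}_M(k)$. Cut the given cycle at all its vertices over $v$.
Consider a piece running from $(v,h)$ to $(v,h')$, with first column over
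$k$ and last column over $k'$. It projects to a closed walk of $G$, for
which (\ref{eq:phi}) reads
\[
 {\bf 1}_M(k)-{\bf 1}_M(k')=c(h'-h).
\]
So the first and last edges of each piece have the same label. As we go
around the cycle, the label can therefore change only at a vertex $(v,h)$,
and only between $ch$ and $ch+1$. At $\tilde v$ it changes between $0$ and
$1$. Hence the labels form a cyclic sequence of integers with steps
$0,\pm1$, and such a sequence must pass between $0$ and $1$ a second time.
This can happen only where $ch=0$, that is, at $\tilde v$. But the cycle
visits $\tilde v$ only once. The claim follows.

\medskip
Now choose an inclusion-minimal finite set $Y$ of vertices over $v$ such
that the subgraph $F$ of $\Gt$ induced by $Y$ and all vertices not over $v$
has a hole. By (\ref{eq:all}) there is some $\tilde v\in Y$. The graph
$F-\tilde v$ has no hole, so a hole of $F$ passes through $\tilde v$. By
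the claim, the two neighbors of $\tilde v$ on it lie over the ends of a
path of $\Lambda$. Each balanced square through $v$ lifts to a square
through $\tilde v$ whose other row is not over $v$. The path therefore
lifts to a path of $\col(F-\tilde v)$ contained in $N(\tilde v)$.

Let $Z$ and $u$ be given by Lemma \ref{lem:wheel}, and let $u$ lie over
$u_0$. By (\ref{eq:inj}), the hole $Z$ has no vertex over $u_0$. This
contradicts (\ref{eq:all}).

\subsection{A periodic ordering of the cover}
The incidence matrix of a finite chordal bipartite graph can be ordered so
as to avoid the submatrix
$\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$
(\cite{HKS,Lubiw}), and an ordering of this kind underlies the Gr\"obner
basis of \cite{OH-bip}. We need such an ordering of $\Gt$ that is
compatible with $\tau$.

Let $U$ be a set of columns of a bipartite graph. A column $j\in U$ is a
{\it nest point} of $U$ if the sets $N(i)\cap U$, $i\in N(j)$, are totally
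ordered by inclusion. It is then a nest point of every subset of $U$
containing it. The next lemma is a form of the nest point theorem of
Brouwer and Kolen (\cite{BK}; see also \cite{BB}). We include a proof.

\begin{Lemma}\label{lem:nest}
Let $U$ be a finite set of columns of a bipartite graph $F$ without holes.
Let $T\subsetneq U$ be empty or of the form $N(r)\cap U$ for a row $r$.
Then $U$ has a nest point outside $T$.
\end{Lemma}

\begin{proof}
We may assume that $F$ is finite with column set $U$, and we use induction
on the number of vertices. The assertion is trivial if there is no edge. A
row adjacent to all of $U$ can be deleted without changing the nest points.
If there is no such row, enlarge $T$ to an inclusion-maximal set of the
form $N(r)$. Then $\emptyset\ne T\ne U$.

Let $D$ be a component of $\col(F)-T$, and let $T'$ be the set of columns
of $T$ with a neighbor in $D$. Lemma \ref{lem:chordal}(b) and the
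maximality of $T$ show that $T'\ne T$. Since $T'=N(r)\cap(D\cup T')$,
induction gives a nest point $j\in D$ of $D\cup T'$. Every row adjacent to
$j$ has all its neighbors in $D\cup T'$, so $j$ is a nest point of $U$.
\end{proof}

Call a possibly infinite set $U$ of columns {\it convex} if every nonempty
finite set $E$ of columns disjoint from $U$ contains a nest point of
$E\cup U$. For convexities defined by elimination in finite graphs, see
\cite{FJ}.

\begin{Lemma}\label{lem:convex}
In a bipartite graph without holes, the following sets are convex.
\begin{enumerate}
\item[{\rm(a)}] The empty set, and any intersection of convex sets.
\item[{\rm(b)}] The set $\overline V$ of columns that belong to or are
adjacent to a given connected set $V$ of columns.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The empty set is convex by Lemma \ref{lem:nest}. Let $U=\bigcap U_k$
with each $U_k$ convex, and let $E$ be nonempty, finite and disjoint from
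$U$. For some $k$ the set $E\setminus U_k$ is nonempty. It contains a nest
point of $E\cup U_k$, which is also a nest point of $E\cup U$.

(b) Let $E$ be nonempty, finite and disjoint from $\overline V$. Let $D$ be
a component of $E$, and let $T$ be the finite set of columns of
$\overline V$ with a neighbor in $D$. No column of $D$ is adjacent to $V$.
So $T$ is disjoint from $V$, and each column of $T$ has a neighbor in $V$.
Two nonadjacent columns of $T$ would be joined by an induced path through
$D$ and by a path through $V$, contrary to Lemma \ref{lem:chordal}(a).
Hence $T$ is a clique.

If $T\ne\emptyset$, Lemma \ref{lem:chordal}(b) gives a row $r$ adjacent to
all of $T$ and to a column of $V$. This row has no neighbor in $D$, so
$T=N(r)\cap(D\cup T)$. Whether or not $T$ is empty, Lemma \ref{lem:nest}
now gives a nest point $j\in D$ of $D\cup T$. For $i\in N(j)$ we have
$N(i)\cap(E\cup\overline V)\subset D\cup T$. Therefore $j$ is a nest point
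of $E\cup\overline V$.
\end{proof}

\begin{Proposition}\label{prop:order}
Assume {\rm(H)}, and assume that $G$ has no isolated vertex. There is a
real function $\rho$ on the vertices of $\Gt$, injective on rows and
injective on columns, with the following properties.
\begin{enumerate}
\item[{\rm(a)}] $\rho(\tau v)=\rho(v)+1$ for every vertex $v$.
\item[{\rm(b)}] If $i,i'$ are rows with $\rho(i)<\rho(i')$, if $j,j'$ are
columns with $\rho(j)<\rho(j')$, and if $ij$, $ij'$, $i'j$ are edges, then
$i'j'$ is an edge.
\end{enumerate}
\end{Proposition}

\begin{proof}
We first construct a convex set $U_0$ that contains all sufficiently high
columns and no sufficiently low ones. Convexity can be checked in each
component of $\Gt$ separately. Let $G_0$ be a component of $G$. The weights
of its closed walks at a fixed vertex form a group $g\ZZ$ with $g\ge0$.

If $g=0$, the components over $G_0$ are the translates $\tau^kF_0$ of one
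finite graph. Put into $U_0$ all columns of those with $k\ge0$. If $g>0$,
there are $g$ components over $G_0$, each invariant under $\tau^g$. In each
of them, choose a finite connected set $V_0$ of columns that meets
$\tau^gV_0$ and meets every $\tau^g$-orbit of columns of the component. The
set $V=\bigcup_{k\ge0}\tau^{gk}V_0$ is connected, and we put $\overline V$
into $U_0$. By Lemma \ref{lem:convex}, the resulting set $U_0$ is as
required.

Let $U=\bigcap_{k\ge0}\tau^{-k}U_0$. This set is convex, and it has the
form $\{(j,h):h\ge h_j\}$ for some integers $h_1,\ldots,h_J$. So
$U\setminus\tau U$ contains exactly one column from each $\tau$-orbit.
Since $\tau U$ is convex, we can list these columns as $c_0,\ldots,c_{J-1}$
in such a way that $c_k$ is a nest point of
$\{c_k,\ldots,c_{J-1}\}\cup\tau U$. Extend the list to all $k\in\ZZ$ by
$c_{k+J}=\tau c_k$. Then every column occurs once, and
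\begin{equation}\label{eq:nest}
 \mbox{$c_k$ is a nest point of $\{c_l:l\ge k\}$ for every $k\in\ZZ$.}
\end{equation}

Put $\rho(c_k)=k/J$. For a row $i$, put
\[
 \rho_0(i)=\frac1J\log_2\sum_{c_k\in N(i)}2^k .
\]
Then $\rho_0(\tau i)=\rho_0(i)+1$. There are finitely many orbits of rows.
By adding a small constant to $\rho_0$ on each orbit, we obtain a function
$\rho$ that is injective on rows and preserves all strict inequalities
between values of $\rho_0$. It satisfies (a).

In (b), write $j=c_k$, and suppose that $i'j'$ is not an edge. By
(\ref{eq:nest}), the set $N(i')\cap\{c_l:l\ge k\}$ is then properly
contained in $N(i)\cap\{c_l:l\ge k\}$. A finite sum of distinct powers
$2^l$ with $l<k$ is less than $2^k$. Hence $\rho_0(i')<\rho_0(i)$, contrary
to $\rho(i)<\rho(i')$.
\end{proof}

\subsection{Proof that (iv) implies (iii)}
Assume (H) and (L), and discard isolated vertices. Order the rows and the
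columns of $\Gt$ by the function $\rho$ of Proposition \ref{prop:order}.
For a square of $\Gt$ with rows $i<i'$ and columns $j<j'$, call
$\{ij',i'j\}$ its {\it crossing pair}.

Give each edge $ij$ of $\Gt$ the cost $\omega_{ij}=(\rho(i)-\rho(j))^2$.
This cost is invariant under $\tau$, so it defines a vector
$\omega\in\mathbb{R}^S$. For a square as above,
\[
 \omega_{ij'}+\omega_{i'j}-\omega_{ij}-\omega_{i'j'}
 =2(\rho(i')-\rho(i))(\rho(j')-\rho(j))>0.
\]
There are finitely many squares up to translation. So we can perturb
$\omega\in\mathbb{R}^S$ to make its entries positive and linearly
independent over $\QQ$, while every crossing pair still costs more than the
other two edges of its square. Now $\omega$ defines a monomial order. Each
crossing pair projects to two cells whose product is the initial monomial
of an element of $\Gc$.

\medskip\noindent
{\it Step 1. Let $\xi$ be a finitely supported $\NN$-valued function on the
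edges of $\Gt$ whose support contains no crossing pair. Then $\xi$ has the
least cost among all finitely supported $\NN$-valued functions with the
same sum at each vertex.}

There are finitely many such functions. One of least cost has no crossing
pair in its support, since moving one unit to the other two edges of the
square would lower the cost. So it suffices to show that at most one of
them is free of crossing pairs. Let $\xi'\ne\xi''$ be two of the functions.
Take the least row $i$ at which they differ, and then the least column $j$
with $\xi'_{ij}\ne\xi''_{ij}$, say $\xi'_{ij}<\xi''_{ij}$. Comparing the
sums at $i$ and at $j$, we find $j'>j$ and $i'>i$ with $\xi'_{ij'}>0$ and
$\xi'_{i'j}>0$. By Proposition \ref{prop:order}(b), these two edges form a
crossing pair. This completes Step 1.

\medskip
Fix a table $\Bx$ such that $X^{\Bx}$ is not divisible by the initial
monomial of any element of $\Gc$. Let $G_{\Bx}$ be the directed graph with
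an arc from row $i$ to column $j$ for every $(i,j)\in S$, and with the
reverse arc whenever $x_{ij}>0$.

\medskip\noindent
{\it Step 2. Every balanced closed directed walk $W$ in $G_{\Bx}$ satisfies
$\omega\cdot\Bz_W\ge0$.}

Lift $W$ to a closed walk of $\Gt$. On each edge, let $\eta$ count the steps
from the row to the column, and let $\xi$ count the steps in the other
direction. Then $\xi$ and $\eta$ have the same sum at each vertex. The
support of $\xi$ lies over the support of $\Bx$, so it contains no crossing
pair. By Step 1, $\omega\cdot\Bz_W=\omega\cdot\eta-\omega\cdot\xi\ge0$.

\medskip\noindent
{\it Step 3. Every table $\By$ in the fiber of $\Bx$ satisfies
$\omega\cdot\By\ge\omega\cdot\Bx$.}

Direct the positive cells of $\By-\Bx$ from row to column, and the negative
cells from column to row. These are arcs of $G_{\Bx}$, and the absolute
values of the entries form a circulation on them. Hence $\By-\Bx$ is a sum
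of arrays $\Bz_C$, where each $C$ is a cycle of $G$ that is directed in
$G_{\Bx}$. The balanced cycles have nonnegative cost by Step 2. Let
$C_1,\ldots,C_m$ be the unbalanced ones, listed with multiplicity. We may
assume that $m>0$. Since $\sum_kw(C_k)=0$, both signs occur among the
$w(C_k)$.

By (L), for all $k$ and $l$ there is an arc from a row of $C_k$ to a column
of $C_l$. So there is a closed directed walk $W$ meeting every $C_k$. We
may take $W$ to be balanced. Indeed, if $w(W)\ne0$, choose $C_k$ with
weight of the opposite sign, and concatenate $|w(C_k)|$ copies of $W$ with
$|w(W)|$ copies of $C_k$ at a common vertex.

For $n\ge1$, insert into $W$ exactly $n$ turns around each of
$C_1,\ldots,C_m$. The new walk is still balanced, so Step 2 gives
\[
 \omega\cdot\Bz_W+n\sum_{k=1}^m\omega\cdot\Bz_{C_k}\ge0 .
\]
Letting $n\to\infty$, we obtain $\sum_k\omega\cdot\Bz_{C_k}\ge0$. Thus
$\omega\cdot(\By-\Bx)\ge0$.

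\medskip
By Step 3, $X^{\Bx}$ is the least monomial of its fiber, so it does not lie
in the initial ideal of $I_{S,w}$. Therefore the initial monomials of $\Gc$
generate the initial ideal, and $\Gc$ is a Gr\"obner basis. It is reduced
up to signs, because its elements are quadratic and no two of them share a
monomial. This proves (iii), and with it Theorem \ref{thm:main}.
\hfill$\Box$

\end{document}
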